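# On separate and joint saturation for the ground word problem of term equation systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vágvölgyi's semi-decision procedure *PRO3* for variable preserving term equation systems saturates its two input terms separately, whereas equality saturation treats them jointly. We determine the cost of the separation, counted in steps. With the same equations, the worst-case cost is doubly exponential. If auxiliary symbols and equations are allowed, then $O(\log n)$ additional steps suffice on inputs of size $n$. This is optimal: there is a system such that, in each of its variable preserving presentations, *PRO3* needs $\Omega(\log n)$ steps on some pairs that joint saturation with the original equations proves in four.

Keywords: term equation systems; ground word problem; equality saturation; congruence closure; lower bounds

## 1 Introduction

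Let $E$ be a variable preserving term equation system (TES), and let $p,q$ be ground terms. To find out whether $p\leftrightarrow_E^*q$, the procedure *PRO3* of Vágvölgyi [11] builds two sequences of ground TESs (GTESs), $P_i$ and $Q_i$. The system $P_{i+1}$ extends $P_i$ by the instances of $E$ that can be applied to some term $P_i$-congruent to $p$. The systems $Q_i$ are grown from $q$ in the same way. The answer 'yes' comes in the first step $i$ in which $P_i\cup Q_i$ proves $p\approx q$.

The union is used only for this test, so what is learned about $q$ never helps to find instances on the side of $p$. Thus *PRO3* lies between two other procedures.

- *One-sided saturation* builds only the systems $P_i$.
- *Joint saturation* builds a single sequence from both terms. This is equality saturation [9, 10, 12] with $p$ and $q$ in one e-graph and all matches applied in each iteration.

We write $\mathrm{one}_E(p,q)$, $\mathrm{sep}_E(p,q)$, and $\mathrm{joint}_E(p,q)$ for the numbers of steps taken by one-sided saturation, *PRO3*, and joint saturation. For the breadth-first search from which *PRO3* was derived, the corresponding numbers differ by a factor of at most two.

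We ask how much *PRO3* loses by keeping the two sides apart, and whether a better choice of equations can make up for the loss. For variable preserving TESs the answer is as follows.

(a) For a fixed $E$, if joint saturation takes $j$ steps on a pair of size $n$, then the other two procedures take at most $n^{2^{O(j)}}$ steps (Theorem 4.1).

(b) For one fixed TES there are pairs of size $O(n+k)$ on which joint saturation takes at most $3k+5$ steps and *PRO3* takes at least $n^{2^k}$. The same gap occurs between *PRO3* and one-sided saturation (Theorems 4.5 and 4.7).

(c) Adding a set of auxiliary equations that depends only on the alphabet reduces the loss to an additive term $10\log_2 n+12$ (Theorem 5.4).

(d) The logarithm cannot be avoided. There is a TES $E_2$ with the following property. Let $F$ be any variable preserving TES, possibly over a larger alphabet, that induces the same congruence on the original ground terms. Then there are pairs of size at most $n$ with $\mathrm{joint}_{E_2}\le4$ and $\mathrm{sep}_F=\Omega(\log n)$ (Theorem 6.6). If $F$ also contains $E_2$, then *PRO3* needs time $2^{n^{\Omega(1)}}$ on these pairs, while joint saturation needs polynomial time (Corollary 6.7).

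Result (d) is the main one. It rests on no hypothesis from complexity theory.

Section 2 fixes the notation, and Section 3 describes the three procedures in a common form. We prove (a) and (b) in Section 4, (c) in Section 5, and (d) in Section 6. Section 7 compares the results with earlier work, and Section 8 lists open questions.

## 2 Preliminaries

We follow [1, 11]. Logarithms are to base 2.

**Terms.** Ranked alphabets are finite and contain a constant. The set of ground terms over $\Sigma$ is $T_\Sigma$. The size of a term is its number of positions, and the size of a pair is the sum of the two sizes. A context $u$ is a ground term with one hole, and $u[t]$ is obtained by filling the hole with $t$. For a set $W$ of terms, $sub(W)$ is the set of their subterms. We often omit parentheses after unary symbols.

**Term equation systems.** A TES $E$ is a finite set of equations $l\approx r$. It is variable preserving if in each equation the two sides contain the same variables. *All TESs in this paper are variable preserving.* We write $\equiv_E$ for the congruence $\leftrightarrow_E^*$ on ground terms. If an algebra satisfies $E$, then $\equiv_E$-congruent terms have the same value in it. For a congruence $\theta$, we denote by $[W]_\theta$ the union of the $\theta$-classes that meet $W$.

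**Presentations.** Let $E$ be a TES over $\Sigma$. A TES $F$ over $\Delta\supseteq\Sigma$ is a *presentation* of $E$ if $\equiv_F$ and $\equiv_E$ agree on $T_\Sigma$. It is a *conservative extension* of $E$ if, in addition, $E\subseteq F$.

**Procedure *PRO3*.** The GTES $P_1$ consists of the ground instances $l\sigma\approx r\sigma$ of equations in $E\cup E^{-1}$ with $l\sigma\in sub(p)$. Let $R_i$ be a reduced, hence convergent, ground rewrite system equivalent to $P_i$, computed by Snyder's algorithm [8]. Write $t{\downarrow}$ for the $R_i$-normal form of $t$. Then $P_{i+1}$ consists of $R_i$ and the instances $l\sigma\approx r\sigma$ such that

- $\sigma$ takes its values in $(sub(R_i)-lhs(R_i))\cup sub(p{\downarrow})$,
- $u[(l\sigma){\downarrow}]\to_{R_i}^*p{\downarrow}$ for some context $u$, and
- $(l\sigma){\downarrow}\ne(r\sigma){\downarrow}$.

The GTESs $Q_i$ are obtained from $q$ by the same rules. If $p\equiv_Eq$, then *PRO3* halts with 'yes' in the least step $i$ such that $p\equiv_{P_i\cup Q_i}q$, see [11, Section 5].

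## 3 Visible terms

Let $E$ be a TES over $\Sigma$, and let $S\subseteq T_\Sigma$ be finite. We define congruences $\theta_i(S)$ and sets $D_i(S)$ for $i\ge0$.

- $\theta_0(S)$ is the identity relation.
- $D_i(S)=sub([S]_{\theta_i(S)})$.
- $\theta_{i+1}(S)$ is generated by $\theta_i(S)$ and all ground instances $l\sigma\approx r\sigma$ of equations in $E\cup E^{-1}$ with $l\sigma\in D_i(S)$.

We say that the terms of $D_i(S)$ are *visible* after step $i$, and that step $i+1$ *applies* the above instances. We write $\theta_i(p)$ and $\theta_i(p,q)$ for $S=\{p\}$ and $S=\{p,q\}$. We add the TES as a superscript when necessary.

The set $D_i(S)$ is closed under subterms and is a union of $\theta_i(S)$-classes. The congruence $\theta_i(S)$ is contained in $\equiv_E$ and is generated by pairs of elements of $D_i(S)$.

**Lemma 3.1.** *For each $i\ge1$, the congruence $\equiv_{P_i}$ equals $\theta_i(p)$.*

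**Proof.** The case $i=1$ holds by definition. Assume the claim for $i$. The second condition in the definition of $P_{i+1}$ then says that $l\sigma\in D_i(p)$. Hence ${\equiv_{P_{i+1}}}\subseteq\theta_{i+1}(p)$.

Conversely, let $l\sigma\in D_i(p)$. We may assume that each value $t$ of $\sigma$ is irreducible, since normalizing these values does not change the $\theta_i(p)$-classes of $l\sigma$ and $r\sigma$. We have $u[t]\to^*_{R_i}p{\downarrow}$ for some $u$. Along this reduction, the displayed occurrence of $t$ either survives or at some point lies properly inside the contracted redex. Hence the first condition holds as well, and $l\sigma\equiv_{P_{i+1}}r\sigma$. □

In the same way, $\theta_i(p,q)$ is computed by letting both $p$ and $q$ play the role of $p$. Fix $E$ and store terms with shared subterms. Then a step takes time polynomial in the input and the current GTES: there are polynomially many substitutions, and the second condition is tested by a graph search [11, Section 3]. So a bounded number of steps takes polynomial time.

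**Definition 3.2.** For $p\equiv_Eq$, the numbers $\mathrm{one}_E(p,q)$, $\mathrm{sep}_E(p,q)$, and $\mathrm{joint}_E(p,q)$ are the least $i\ge1$ such that $(p,q)$ belongs to $\theta_i(p)$, to the join $\theta_i(p)\vee\theta_i(q)$, and to $\theta_i(p,q)$, respectively.

By Lemma 3.1, *PRO3* halts in step $\mathrm{sep}_E(p,q)$.

**Lemma 3.3.** *If $E\subseteq F$ and $S'\subseteq D_i^F(S)\cap T_\Sigma$, then $\theta_j^E(S')\subseteq\theta_{i+j}^F(S)$ for all $j\ge0$.*

**Proof.** We use induction on $j$. The inclusion for $j$ gives $D_j^E(S')\subseteq D_{i+j}^F(S)$, and this gives the inclusion for $j+1$. □

In particular, $\mathrm{joint}_E(p,q)\le\mathrm{sep}_E(p,q)\le\mathrm{one}_E(p,q)$.

**Lemma 3.4.** *Let $W$ be closed under subterms, and let the congruence $\theta$ be generated by pairs of elements of $W$. Then $[W]_\theta$ is closed under subterms.*

**Proof.** Let $W'$ be the set of terms all of whose subterms lie in $[W]_\theta$. Then $W\subseteq W'$. Suppose that $u[t]\in W'$ and that $(t,t')$ or $(t',t)$ is a generating pair. Each subterm of $u[t']$ is a subterm of $t'$ or is $\theta$-congruent to a subterm of $u[t]$. Hence $u[t']\in W'$. It follows that $[W]_\theta\subseteq W'$. □

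We use two consequences of Lemma 3.4.

(V1) Each term of $D_{i+1}(S)$ is $\theta_{i+1}(S)$-congruent to a term of $D_i(S)$, or to a subterm of $r\sigma$ for an instance $l\sigma\approx r\sigma$ applied in step $i+1$.

(V2) If $D_i(p)$ contains $M$ terms that are pairwise incongruent modulo $\equiv_E$, then $P_i$ has at least $M-size(p)$ distinct subterms.

For (V1), let $W$ consist of $D_i(S)$ and the subterms of all these $r\sigma$. For (V2), take $W=sub(P_i)\cup sub(p)$.

**Lemma 3.5.** *Let $b\ge2$ bound the sizes of the sides of the equations in $E$. Each term of $D_i(S)$ is $\theta_i(S)$-congruent to a term obtained from a term of size at most $b^i$ by substituting elements of $sub(S)$ for its variables.*

**Proof.** For $i=0$ take a variable. For the induction step we use (V1). Since $E$ is variable preserving, the values of $\sigma$ are subterms of $l\sigma$, and so they lie in $D_i(S)$. A subterm of $r\sigma$ therefore lies in $D_i(S)$ or has the form $r'\sigma$ with $r'$ a subterm of $r$. In the latter case, apply the induction hypothesis to the values of $\sigma$. The resulting size is at most $b\cdot b^i$. □

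## 4 The three procedures with the same equations

**Theorem 4.1.** *For each TES $E$ there is a constant $c$ with the following property. If $(p,q)$ has size $n$ and $\mathrm{joint}_E(p,q)=j$, then $\mathrm{sep}_E(p,q)\le\mathrm{one}_E(p,q)\le n^{c^j}$.*

**Proof.** By Lemma 3.5, $D_i(p,q)$ consists of at most $(|\Sigma|+n+1)^{b^i}$ classes. In step $i+1$ it suffices to substitute one representative of each class, and an equation has at most $b$ variables. Hence $\theta_j(p,q)$ is generated by a set $G$ of ground instances with
$$|G|\le2|E|\,j\,(|\Sigma|+n+1)^{b^j}\le n^{c^j}$$
for a suitable $c$.

Fix a $G$-conversion from $p$ to $q$. If $(p,q)\notin\theta_i(p)$, consider its first step that uses an equation outside $\theta_i(p)$. The replaced subterm lies in $D_i(p)$, so this equation belongs to $\theta_{i+1}(p)$. Thus each step acquires a new equation of $G$ until $p$ and $q$ are congruent. Therefore $(p,q)\in\theta_{|G|}(p)$. □

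For the lower bound we define a TES $E_1$. The symbols $0,\bar0,c$ are constants, and $x,y,z$ are variables. The first group of equations is

- (A1) $m(0,sz,0)\approx sz$,
- (A2) $m(x,z,sy)\approx s\,m(x,z,y)$,
- (A3) $m(sx,z,0)\approx m(x,z,z)$,
- (A4) $\mathrm{sq}\,z\approx m(z,z,z)$,
- (A5) $sx\approx s'(x,hsx)$,
- (A6) $h0\approx c$, $\;hsx\approx hx$,
- (A7) $g(hx,hz,hy)\approx g'h\,m(x,z,y)$.

The second group is a copy of the first in which every function symbol except $c$ carries a bar. The third group is

- (B1) $c\approx w(c,c)$, $\;w(hx,\bar hy)\approx w'e(x,y)$,
- (B2) $e(0,\bar0)\approx c$, $\;e(sx,\bar sy)\approx e(x,y)$,
- (B3) $f(x,e(x,y),g(c,c,c))\approx\bar f(y,e(x,y),\bar g(c,c,c))$.

Let $n\ge2$ and $k\ge0$. We put $L_i=n^{2^i}-1$, $N=L_k$, and
$$p=f(\mathrm{sq}^ks^{n-1}0,\;c,\;g(c,c,c)),\qquad q=\bar f(\overline{\mathrm{sq}}^{\,k}\bar s^{\,n-1}\bar0,\;c,\;\bar g(c,c,c)).$$
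The term $m(x,z,y)$ stands for $(x+1)z+y$. Large unbarred numerals appear quickly only when $g(c,c,c)$ is visible, and large barred numerals only when $\bar g(c,c,c)$ is visible. Equation (B3) needs both kinds.

**Lemma 4.2.** *For each $i\ge0$, the congruence $\theta_{3i+2}(p)$ contains $(hs^j0,c)$ for all $j\le L_i$. If $i\le k$, it also contains $(\mathrm{sq}^is^{n-1}0,\,s^{L_i}0)$.*

**Proof.** *Base Case:* Step 1 makes $hs^j0$ visible for $1\le j<n$ by (A5). Step 2 then gives the claim by (A6).

*Induction Step:* Let $L=L_i$, so that $L_{i+1}=L^2+2L$. For $\alpha,\beta\le L$, the term $g(hs^\alpha0,hs^L0,hs^\beta0)$ is congruent to $g(c,c,c)$, and hence visible, after step $3i+2$. By (A7), step $3i+3$ makes $h\,m(s^\alpha0,s^L0,s^\beta0)$ visible.

Step $3i+4$ applies (A1)–(A3) to all these $m$-terms. By lexicographic induction on $(\alpha,\beta)$, we get
$$m(s^\alpha0,s^L0,s^\beta0)\;\;\theta_{3i+4}(p)\;\;s^{(\alpha+1)L+\beta}0.\tag{1}$$
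The exponents cover the interval from $L$ to $L_{i+1}$. Hence $hs^j0$ is now visible for all $j\le L_{i+1}$, and step $3i+5$ gives the first claim by (A6).

If $i<k$, then step 1 applied (A4) to $\mathrm{sq}^{i+1}s^{n-1}0$. The second claim follows from the induction hypothesis and (1) with $\alpha=\beta=L$. □

**Lemma 4.3.** $\mathrm{joint}_{E_1}(p,q)\le3k+5$.

**Proof.** By Lemma 4.2 and its barred counterpart, $\theta_{3k+2}(p,q)$ relates $hs^j0$ and $\bar h\bar s^j\bar0$ to $c$ for all $j\le N$. It also relates the first arguments of $p$ and $q$ to $s^N0$ and $\bar s^N\bar0$.

The term $w(c,c)$ is visible after step 1. So step $3k+3$ makes $e(s^j0,\bar s^j\bar0)$ visible for all $j\le N$ by (B1). Step $3k+4$ relates these terms to $c$ by (B2). Step $3k+5$ applies (B3) with $x=s^N0$ and $y=\bar s^N\bar0$. □

**Lemma 4.4.** *No instance of (B3) is applied in the first $N$ steps for $S=\{p\}$. The same holds for $S=\{q\}$.*

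**Proof.** We define an algebra with the elements $a_j,\bar a_j,o_j$ for $j\ge0$, and $c,d,\kappa,\bar\kappa,\bot$. The constant $c$ denotes itself, and
$$0=a_0,\quad s(a_j)=s'(a_j,c)=a_{j+1},\quad m(a_\alpha,a_j,a_\beta)=a_{(\alpha+1)j+\beta},\quad\mathrm{sq}(a_j)=a_{j^2+2j},$$
$$h(a_j)=c,\quad g(c,c,c)=g'(c)=\kappa,\quad f(a_j,c,\kappa)=o_j.$$
The barred symbols are interpreted in the same way, with $\bar a_j,\bar\kappa$ in place of $a_j,\kappa$. Let $e(a_i,\bar a_j)$ be $c$ if $i=j$ and $d$ otherwise. Let $w(c,c)=w'(c)=w'(d)=c$. All other values are $\bot$.

This algebra satisfies $E_1$. Indeed, if a variable is not assigned a numeral $a_j$ or $\bar a_j$ of the expected kind, then both sides are $\bot$. Otherwise the equations follow directly from the definitions. In (B3), both sides are $o_j$ for $(x,y)=(a_j,\bar a_j)$, and $\bot$ in all other cases.

Put
$$V_i=\{a_j\mid j\ge0\}\cup\{\bar a_j\mid j\le i\}\cup\{c,d,\kappa,o_N\}.$$
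We show by induction that for $i\le N$ all terms of $D_i(p)$ have values in $V_i$. This holds for $i=0$.

Let $i<N$, and let step $i+1$ apply $l\sigma\approx r\sigma$. The equation is not (B3). Otherwise $l\sigma$ would have the value $o_N$, and its subterm $\sigma(y)$ would have the value $\bar a_N\notin V_i$. Nor is it the barred (A7), whose sides have the value $\bar\kappa$ or $\bot$.

By (V1), it remains to consider $r'\sigma$, where $r'$ is a proper non-variable subterm of $r$. Its value is not $\bot$, because $\bot$ is absorbing and $r\sigma$ has the value of $l\sigma$. The term $r'$ contains none of $f,\bar f,\bar g,\bar g'$. So the value lies in $V_i$ or is some $\bar a_j$. In the latter case, inspection of the equations shows that $r'$ is one of the following:

- the constant $\bar0$,
- $\bar s$ applied to a variable, or
- the subterm $\bar m(x,z,y)$ of $\bar s\,\bar m(x,z,y)$.

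In each case $j\le i+1$. This completes the induction and proves the claim for $p$. The claim for $q$ is symmetric. □

**Theorem 4.5.** *For all $n\ge2$ and $k\ge0$ there is a pair $(p,q)$ of size $O(n+k)$ such that $\mathrm{joint}_{E_1}(p,q)\le3k+5$ and $\mathrm{sep}_{E_1}(p,q)\ge n^{2^k}$.*

**Proof.** Outside (B3), no side of an equation is a variable or has the root $f$. Hence every conversion from $p$ to $q$ uses (B3). Now apply Lemmas 4.3 and 4.4. □

**Corollary 4.6.** *For $E_1$ there are pairs of size $O(n)$ on which joint saturation takes polynomial time and PRO3 takes time $2^{2^{\Omega(n)}}$, even if subterms are shared.*

**Proof.** Take $k=0$. Joint saturation takes at most five steps, whereas *PRO3* constructs $P_n$. By Lemma 4.2, $D_n(p)$ contains $n^{2^{\lfloor(n-2)/3\rfloor}}$ numerals. They have distinct values in the algebra of Lemma 4.4, so (V2) applies. □

**Theorem 4.7.** *There is a TES $E_1'$ with the following property. For all $n\ge2$ and $k\ge0$, some pair $(p',q')$ of size $O(n+k)$ satisfies $\mathrm{sep}_{E_1'}(p',q')\le3k+5$, while both $\mathrm{one}_{E_1'}(p',q')$ and $\mathrm{one}_{E_1'}(q',p')$ are at least $n^{2^k}$.*

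**Proof.** Let $\tilde E_1$ be a copy of $E_1$ over a disjoint alphabet, and let $E_1'=E_1\cup\tilde E_1$. Using a new symbol of rank 4, put
$$p'=\langle p,p,\tilde p,\tilde q\rangle,\qquad q'=\langle p,q,\tilde p,\tilde p\rangle.$$
By Lemmas 3.3 and 4.3, $(p,q)\in\theta_{3k+5}(q')$ and $(\tilde p,\tilde q)\in\theta_{3k+5}(p')$. This gives the upper bound.

Add an element $*$ to the algebra of Lemma 4.4. A symbol of $E_1$ gives $\bot$ if an argument is $*$. A symbol of $\tilde E_1$ gives $*$ if all its arguments are $*$, and $\bot$ otherwise. The symbol of rank 4 always gives $*$. The resulting algebra satisfies $E_1'$.

The induction in Lemma 4.4 now goes through for $S=\{p'\}$ with the sets $V_i\cup\{*\}$, since the instances of $\tilde E_1$ contribute only the value $*$. Thus (B3) is not applied in the first $N$ steps. No equation applies at the root of $p'$, so $(p',q')\in\theta_N(p')$ would give a conversion from $p$ to $q$ without (B3). This is impossible. For $q'$, exchange the two copies and look at the fourth argument. □

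## 5 Speeding up *PRO3* by auxiliary equations

Given $\Sigma$, form $\Gamma$ by adding a constant $\mathrm{id}$, binary symbols $\mathrm{app}$ and $\mathrm{comp}$, and a symbol $f_j$ of rank $m-1$ for each $f\in\Sigma$ of rank $m$ and $1\le j\le m$. The TES $U_\Sigma$ uses the further new symbols $\star,\mathrm{fst},h,g_m$. It consists of the equations

- (U1) $x\approx\mathrm{fst}(x,\star)$,
- (U2) $ha\approx\star$, for each constant $a\in\Gamma$,
- (U3) $hf(x_1,\dots,x_m)\approx g_m(hx_1,\dots,hx_m)$ and $g_m(\star,\dots,\star)\approx\star$, for each $f\in\Gamma$ of rank $m\ge1$,
- (U4) $\mathrm{app}(\mathrm{id},x)\approx x$, $\;\mathrm{app}(\mathrm{comp}(y,z),x)\approx\mathrm{app}(y,\mathrm{app}(z,x))$,
- (U5) $\mathrm{app}(f_j(x_1,\dots,x_{j-1},x_{j+1},\dots,x_m),x_j)\approx f(x_1,\dots,x_m)$, for each $f_j$.

**Lemma 5.1.** *For each TES $E$ over $\Sigma$, the TES $F=E\cup U_\Sigma$ is a conservative extension of $E$.*

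**Proof.** If $A=T_\Sigma/{\equiv_E}$ has one element, there is nothing to prove. Otherwise the direct power $B=A^{\mathbb N}$ is an infinite model of $E$ that separates incongruent ground terms.

Consider the monoid of maps $B\to B$ generated by the maps $x\mapsto f(b_1,\dots,x,\dots,b_m)$. Its cardinality is at most that of $B$, so there is a surjection $b\mapsto\varphi_b$ from $B$ onto it. Put $\mathrm{app}(b,x)=\varphi_b(x)$. By surjectivity we can choose values of $\mathrm{id}$, $\mathrm{comp}$, and the $f_j$ that satisfy (U4) and (U5). Let $\mathrm{fst}$ be the first projection, and let $\star,h,g_m$ take one fixed value. Then $B$ satisfies $F$. □

We define two kinds of ground terms over $\Gamma$ by simultaneous recursion. The *term expressions* $v$ are $f(v_1,\dots,v_m)$ with $f\in\Sigma$, and $\mathrm{app}(\gamma,v')$. The *context expressions* $\gamma$ are $\mathrm{id}$, $\mathrm{comp}(\gamma_1,\gamma_2)$, and $f_j(v_1,\dots,v_{m-1})$. Following (U4) and (U5), these denote a term $\hat v\in T_\Sigma$ and a context $\hat\gamma$ over $\Sigma$. The next lemma is the standard balancing argument, which goes back to Brent [4].

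**Lemma 5.2.** *Each term in $T_\Sigma$ of size $n$ is denoted by a term expression of height at most $5\log n+5$.*

**Proof.** Let $H(n)$ be the least height that suffices for all terms and contexts with at most $n$ occurrences of symbols of $\Sigma$. Then $H(0)=0$. Put $H'=H(\lfloor n/2\rfloor)$.

In a term, choose a smallest subterm containing more than half of the symbols. The term then has the form $u[f(t_1,\dots,t_m)]$, where $u$ and each $t_i$ have at most half of the symbols. Hence height $H'+2$ suffices for terms.

In a nonempty context, make the same choice along the path to the hole. The context then has the form $u_1[f(t_1,\dots,u_2,\dots,t_m)]$, where $u_1$ and $u_2$ have at most half of the symbols. By the previous paragraph, the $t_i$ have expressions of height at most $H'+2$. So the context is denoted by an expression $\mathrm{comp}(\gamma_1,\mathrm{comp}(f_j(\dots),\gamma_2))$ of height at most $H'+5$. Thus $H(n)\le H(\lfloor n/2\rfloor)+5$. □

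**Lemma 5.3.** *Let $F=E\cup U_\Sigma$ and $p\in T_\Sigma$. If $v$ is a term expression of height at most $d$, then $\hat v\in D^F_{2d+2}(p)$.*

**Proof.** We omit $F$ and $p$ from the notation. By (U1), $\star\in D_1$. By (U2), (U3), and induction on $d$, we have $ht\;\theta_{d+2}\;\star$ for each $t\in T_\Gamma$ of height at most $d$. Hence $v\in D_{d+2}$.

It remains to prove the following, for all $i$ and all expressions $v,\gamma$ of height at most $d$.

(i) If $v\in D_i$, then $v\;\theta_{i+d}\;\hat v$.

(ii) If $t$ is any ground term and $\mathrm{app}(\gamma,t)\in D_i$, then $\mathrm{app}(\gamma,t)\;\theta_{i+d+1}\;\hat\gamma[t]$.

We use induction on $d$. Item (i) is trivial for a constant, and otherwise follows from (i) and (ii) for $d-1$.

In (ii), step $i+1$ applies (U4) or (U5) to $\mathrm{app}(\gamma,t)$. For $\gamma=\mathrm{id}$ we are done. For $\gamma=f_j(\dots)$ we apply (i) to the arguments. For $\gamma=\mathrm{comp}(\gamma_1,\gamma_2)$, the term $\mathrm{app}(\gamma_1,\mathrm{app}(\gamma_2,t))$ lies in $D_{i+1}$. We apply (ii) for $d-1$ to this term and to its second argument. □

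Lemmas 5.2 and 5.3 show that $q$ becomes visible from $p$ within $10\log size(q)+12$ steps. Together with Lemmas 3.3 and 5.1, this gives the following.

**Theorem 5.4.** *For each TES $E$ over $\Sigma$, the conservative extension $F=E\cup U_\Sigma$ satisfies*
$$\mathrm{sep}_F(p,q)\le\mathrm{one}_F(p,q)\le\mathrm{joint}_E(p,q)+10\log size(q)+12$$
*for all $p,q\in T_\Sigma$ with $p\equiv_Eq$.*

## 6 A lower bound for all presentations

The hard pairs express the reversal of a list. Each binary word $w$ selects one list $\zeta$, and the equations collapse all lists that deviate from $\zeta$. When $w$ encodes a presentation and a small number of steps, we choose $\zeta$ so that every short equation found by *PRO3* for $\zeta$ is also found for many deviating lists. A proof by *PRO3* would then carry the collapse over to $\zeta$.

We first show how two ground congruences can interact. The lemma is a variant of the colouring lemma used in ground interpolation [13], [6, Lemma 4.6].

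**Lemma 6.1.** *For $i=1,2$, let $W_i$ be a set of ground terms closed under subterms, and let the congruence $\vartheta_i$ be generated by pairs of elements of $W_i$. Let $\Theta=\vartheta_1\vee\vartheta_2$. Let $H$ be a set of $\Theta$-classes with the following property.*

*$(*)$ Whenever $f(t_1,\dots,t_a)\in W_1$ and $f(t_1',\dots,t_a')\in W_2$, where $a\ge0$, and for each $j$ the terms $t_j,t_j'$ lie in a common class belonging to $H$, the class of $f(t_1,\dots,t_a)$ belongs to $H$.*

*Then $H$ contains each class that meets both $W_1$ and $W_2$.*

**Proof.** Consider the pairs $(t,i)$ with $t\in W_i$. Put $(t,i)\sim(t',i')$ if $t\,\Theta\,t'$ and, moreover, $i=i'$ or the class of $t$ belongs to $H$. This is an equivalence relation.

We define an algebra on its classes. For $f(t_1,\dots,t_a)\in W_i$, let $f$ send the classes of $(t_1,i),\dots,(t_a,i)$ to the class of $(f(t_1,\dots,t_a),i)$. Two such prescriptions with the same $i$ agree because $\Theta$ is a congruence. Two with different $i$ agree by $(*)$. The remaining values are chosen arbitrarily.

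Each $t\in W_i$ evaluates to the class of $(t,i)$. Hence the algebra satisfies the generating pairs of $\vartheta_1$ and $\vartheta_2$, and so it satisfies $\Theta$. If $t\in W_1$, $t'\in W_2$, and $t\,\Theta\,t'$, then $(t,1)\sim(t',2)$. Thus the class of $t$ belongs to $H$. □

**The pairs.** Let $\Omega$ consist of a constant $\#$, unary symbols $0,1,a_0,a_1$, and binary symbols $\lambda,\mu,\rho$. For binary words $w$ and $\alpha=d_1\cdots d_n$, we put
$$u_0=\lambda(\#,w\#),\qquad u_i(\alpha)=a_{d_{n-i+1}}\cdots a_{d_n}u_0,$$
$$v_0=\mu(\#,w\#),\qquad v_j(\alpha)=a_{d_j}\cdots a_{d_1}v_0,$$
$$p_\alpha=\rho(u_n(\alpha),v_0),\qquad q_\alpha=\rho(u_0,v_n(\alpha)).$$
The dependence on $w$ is left implicit. The term $u_i(\alpha)$ depends only on the last $i$ letters of $\alpha$, and $v_j(\alpha)$ only on the first $j$.

**Generic words.** Consider triples $(\Delta,F,s)$, where $F$ is any TES over $\Delta\supseteq\Omega$ and $s\ge1$. Fix an effective encoding of these triples by binary words $w$, such that $|w|=s+O(1)$ for fixed $\Delta$ and $F$.

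Let $w$ encode $(\Delta,F,s)$. Let $b$ be the least integer greater than all ranks in $\Delta$ and the sizes of all sides in $F$. Put
$$K=b^s(|w|+5),\qquad m=bK,\qquad\ell=m^2,\qquad n=2(m+1)\ell.$$
For $\alpha\in\{0,1\}^n$, let $\Theta_\alpha=\theta_s^F(p_\alpha)\vee\theta_s^F(q_\alpha)$.

A *left pattern* is a term over $\Delta$ with variables among $x_1,\dots,x_n$. A *right pattern* is one with variables among $y_1,\dots,y_n$. For a pattern $\tau$, the ground term $\tau^\alpha$ is obtained by substituting $u_i(\alpha)$ for $x_i$ and $v_j(\alpha)$ for $y_j$.

Each subterm of $p_\alpha$ is $\tau^\alpha$ for a left pattern $\tau$ of size at most $|w|+5$. Hence Lemma 3.5 gives the following.

(P) Each term of $D^F_s(p_\alpha)$ is $\Theta_\alpha$-congruent to $\tau^\alpha$ for a left pattern $\tau$ of size at most $K$. The same holds for $D^F_s(q_\alpha)$ and right patterns.

A *test* is a pair $(\tau,\tau')$ of a left and a right pattern, each of size at most $m$. The word $\alpha$ *passes* it if $\tau^\alpha\;\Theta_\alpha\;\tau'^{\alpha}$.

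Let $0\le I,J\le m$. A word $\alpha\in\{0,1\}^n$ is an *$(I,J)$-neighbour* of $\zeta\in\{0,1\}^n$ if

- they agree on the last $I\ell$ letters but not on the last $(I+1)\ell$ letters, and
- they agree on the first $J\ell$ letters but not on the first $(J+1)\ell$ letters.

We call $\zeta$ *generic* if, for each test passed by $\zeta$ and all $0\le I,J\le m$, some $(I,J)$-neighbour of $\zeta$ passes the same test.

**Lemma 6.2.** *For fixed $\Delta,F$ and all sufficiently large $s$, there is a generic word.*

**Proof.** Fix a test and $I,J$. Call a word *bad* if it passes the test and none of its $(I,J)$-neighbours does. Partition $\{0,1\}^n$ into cells according to the first $J\ell$ and the last $I\ell$ letters.

Suppose that a cell contains a bad word $\zeta$. Then each word of the cell that passes the test agrees with $\zeta$ on the next $\ell$ letters from the left, or on the next $\ell$ letters from the right. Such words form a fraction of at most $2^{1-\ell}$ of the cell. Hence at most a fraction $2^{1-\ell}$ of all words is bad.

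There are at most $(|\Delta|+n+1)^{2m}$ tests. So the fraction of words that are not generic is at most
$$(m+1)^2(|\Delta|+n+1)^{2m}\,2^{1-\ell}=2^{O(m\log m)-m^2}.$$
This is less than 1 for large $s$. □

Let $\Phi(w)$ be the lexicographically first generic word, if $w$ encodes a triple and a generic word exists. Otherwise let $\Phi(w)$ be the empty word. By Lemma 3.1, $\Theta_\alpha$ is induced by an effectively constructible GTES, whose word problem is decidable. Hence $\Phi$ is a total computable function. Its definition refers only to $\Omega$, and not to the TES that we define next.

**The TES $E_2$.** Take a deterministic machine with two stacks over $\{0,1\}$ that can test them for emptiness. It has two initial states $\lambda,\mu$ and a halting state $Z$. Suppose it is started with the first stack empty and $w$ on the second, where stacks are read from the top. Then it halts with the first stack empty. The second stack then holds the reversal of $\Phi(w)$ if the initial state was $\lambda$, and $\Phi(w)$ itself if it was $\mu$. Such a machine exists because $\Phi$ is computable.

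We regard the states as binary symbols. Each transition is written as an equation $A(l_1,l_2)\approx A'(r_1,r_2)$. Here $l_1\in\{\#,0x,1x\}$ and $l_2\in\{\#,0y,1y\}$, and $r_i$ is a binary word on top of the same constant or variable as $l_i$.

The TES $E_2$ consists of these equations and the following ones, where $d\in\{0,1\}$ and $d'=1-d$.

- (C1) $\rho(a_dx,y)\approx\rho(x,a_dy)$,
- (C2) $a_dZ(x,dy)\approx Z(dx,y)$, $\;a_dZ(x,d'y)\approx k(x,y)$,
- (C3) $a_dk(x,y)\approx k(x,y)$, $\;k(dx,y)\approx k(x,y)$, $\;k(x,dy)\approx k(x,y)$,
- (C4) $x\approx\mathrm{fst}(x,hx)$, $\;\rho(x,y)\approx\mathrm{fst}(\rho(x,y),g(hx,hy))$,
- (C5) $ha_dx\approx hx$, $\;g(hx,hy)\approx h\rho(x,y)$,
- (C6) $g(hx,hx)\approx hx$, $\;g(hx,hy)\approx h\pi(x,y)$.

All of them are variable preserving. Equations (C6) are needed only for Corollary 6.7. We write $\dagger$ for $k(\#,\#)$.

**Lemma 6.3.** *For all $w$ and $\alpha$, $\mathrm{joint}_{E_2}(p_\alpha,q_\alpha)\le4$.*

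**Proof.** We omit $\alpha$. By (C4), step 1 makes $g(hu_n,hv_0)$ and all terms $hu_i$, $hv_j$ visible. By the first equation in (C5), step 2 puts all $hu_i$ into one class and all $hv_j$ into one class. Now each $g(hu_i,hv_j)$ is visible, so step 3 makes each $\rho(u_i,v_j)$ visible. By (C1), step 4 relates $\rho(u_i,v_{n-i})$ to $\rho(u_{i-1},v_{n-i+1})$ for all $1\le i\le n$. □

**Lemma 6.4.** *Let $\zeta=\Phi(w)$ and $\alpha$ both have length $n$.*

*(a) If they disagree somewhere in the last $i$ letters, then $u_i(\alpha)\equiv_{E_2}\dagger$. If they disagree somewhere in the first $j$ letters, then $v_j(\alpha)\equiv_{E_2}\dagger$.*

*(b) $p_\zeta\not\equiv_{E_2}\rho(\dagger,v_0)$.*

**Proof.** Let $\zeta=z_1\cdots z_n$. The machine equations and (C2) give
$$u_i(\zeta)\equiv_{E_2}Z(z_{n-i+1}\cdots z_n\#,\;z_{n-i}\cdots z_1\#),\qquad v_j(\zeta)\equiv_{E_2}Z(z_j\cdots z_1\#,\;z_{j+1}\cdots z_n\#).\tag{2}$$

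(a) At the first disagreement, the second equation in (C2) produces the symbol $k$. Then (C3) converts the whole term to $\dagger$.

(b) We define an algebra whose elements are the binary words, the pairs of binary words, $\top$, and $\bot$. Below, $\xi$ and $\eta$ range over words.

- $\#$ is the empty word, and $d(\xi)=d\xi$.
- For a state $A$, let $A(\xi,\eta)$ be the pair of final stack contents if the machine reaches $Z$ from $(A,\xi,\eta)$. In particular, $Z(\xi,\eta)=(\xi,\eta)$.
- $a_d$ sends $(\xi,d\eta)$ to $(d\xi,\eta)$.
- $\rho((\xi,\eta),(\eta,\xi))=\top$.
- $\mathrm{fst}$ is the first projection.
- $\pi$ is an injective binary operation on this countably infinite set whose range omits the empty word.

All other values are $\bot$. In particular, $k,h,g$ are constantly $\bot$.

The machine equations hold by determinism when the variables are assigned words. Otherwise both of their sides are $\bot$. Equations (C2)–(C6) follow directly from the definitions. In (C1), each side is $\top$ exactly when $x=(\xi,d\eta)$ and $y=(\eta,d\xi)$ for some $\xi,\eta$, and is $\bot$ otherwise. So the algebra satisfies $E_2$.

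By (2), the value of $p_\zeta$ is $\top$. The value of $\rho(\dagger,v_0)$ is $\bot$. □

**Lemma 6.5.** *Let $F$ over $\Delta$ be a presentation of $E_2$, let $w$ encode $(\Delta,F,s)$, and suppose that $\zeta=\Phi(w)$ is generic. Then $\mathrm{sep}_F(p_\zeta,q_\zeta)>s$.*

**Proof.** We write $\Theta$ for $\Theta_\zeta$. Call $I\in\{0,\dots,m\}$ *free* for a pattern if none of its variables has a subscript $i$ with $I\ell<i\le(I+1)\ell$. Each pattern of size at most $m$ has a free index.

For a left pattern $\tau$, we obtain $\tau\langle I\rangle$ by substituting $u_i(\zeta)$ for $x_i$ if $i\le I\ell$, and $\dagger$ for $x_i$ otherwise. For a right pattern we do the same with $v_j(\zeta)$ and $y_j$.

We first show the following.

(T) If $\zeta$ passes the test $(\tau,\tau')$, $I$ is free for $\tau$, and $J$ is free for $\tau'$, then $\tau\langle I\rangle\equiv_F\tau'\langle J\rangle$.

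Indeed, some $(I,J)$-neighbour $\alpha$ of $\zeta$ passes the test, so $\tau^\alpha\equiv_F\tau'^\alpha$. For $i\le I\ell$ we have $u_i(\alpha)=u_i(\zeta)$. For $i>(I+1)\ell$ we have $u_i(\alpha)\equiv_F\dagger$ by Lemma 6.4(a). No other subscript occurs in $\tau$, so $\tau^\alpha\equiv_F\tau\langle I\rangle$. Similarly, $\tau'^\alpha\equiv_F\tau'\langle J\rangle$. This proves (T).

Call a $\Theta$-class $C$ *stable* if $\tau\langle I\rangle\equiv_F\tau^\zeta$ for each left pattern $\tau$ of size at most $K$ with $\tau^\zeta\in C$, and each $I$ free for $\tau$. We show that the set of stable classes has property $(*)$ of Lemma 6.1, for $W_1=D_s^F(p_\zeta)$ and $W_2=D_s^F(q_\zeta)$.

Let $f(t_1,\dots,t_a)\in W_1$ and $f(t_1',\dots,t_a')\in W_2$, where for each $j$ the terms $t_j,t_j'$ lie in a common stable class. Then the two terms lie in one class $C$. By (P), we can choose patterns of size at most $K$ as follows:

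- left patterns $\tau_1,\dots,\tau_a$ with $\tau_j^\zeta\;\Theta\;t_j$, and
- a right pattern $\tau'$ with $\tau'^\zeta\in C$.

The left pattern $\tau_0=f(\tau_1,\dots,\tau_a)$ has size at most $1+aK\le m$, and $\tau_0^\zeta\in C$. Choose $I_0$ free for $\tau_0$ and $J$ free for $\tau'$.

Now let $\tau$ and $I$ be as in the definition of stability for $C$. The word $\zeta$ passes both $(\tau,\tau')$ and $(\tau_0,\tau')$. We use (T) twice, and then the stability of the classes of the $t_j$:
$$\tau\langle I\rangle\equiv_F\tau'\langle J\rangle\equiv_F\tau_0\langle I_0\rangle=f(\tau_1\langle I_0\rangle,\dots,\tau_a\langle I_0\rangle)\equiv_Ff(\tau_1^\zeta,\dots,\tau_a^\zeta)\equiv_F\tau^\zeta.$$
Thus $C$ is stable. By Lemma 6.1, each class that meets both $W_1$ and $W_2$ is stable.

Assume that $p_\zeta\,\Theta\,q_\zeta$. Then the class of $p_\zeta$ is stable. The left pattern $\tau=\rho(x_n,v_0)$ has size at most $K$, it satisfies $\tau^\zeta=p_\zeta$, and the index $0$ is free for it. Hence $\rho(\dagger,v_0)\equiv_Fp_\zeta$. Since $F$ is a presentation of $E_2$, this contradicts Lemma 6.4(b). □

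**Theorem 6.6.** *For each variable preserving presentation $F$ of $E_2$ there is an $\varepsilon>0$ with the following property. For all sufficiently large $N$, some pair $(p,q)$ of size at most $N$ over the alphabet of $E_2$ satisfies*
$$\mathrm{joint}_{E_2}(p,q)\le4\qquad\text{and}\qquad\mathrm{sep}_F(p,q)\ge\varepsilon\log N.$$

**Proof.** For the word $w$ encoding $(\Delta,F,s)$, the pairs $(p_\alpha,q_\alpha)$ have size $2(n+|w|+5)$. This is at most $c^s$, where $c>1$ does not depend on $s$. Put $s=\lfloor\log N/\log c\rfloor$. By Lemma 6.2, $\zeta=\Phi(w)$ is generic if $N$ is large. By Lemmas 6.3 and 6.5, the pair $(p_\zeta,q_\zeta)$ has the required properties with $\varepsilon=1/\log c$. □

Consequently, no choice of presentation improves the bound of Theorem 5.4 for $E_2$ to $\psi(\mathrm{joint}_{E_2}(p,q))+o(\log N)$, whatever the function $\psi$.

**Corollary 6.7.** *Let $F$ be a variable preserving conservative extension of $E_2$. On the pairs of Theorem 6.6, joint saturation with $F$ takes polynomial time. Procedure PRO3 with $F$ takes time $2^{N^{\Omega(1)}}$, even if subterms are shared.*

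**Proof.** By Lemma 3.3, $\mathrm{joint}_F(p,q)\le4$. This gives the first claim.

Consider the saturation from $p$. By (C4) and (C6), $h\#$ is visible after step 1 and is congruent to $g(h\#,h\#)$ after step 2. By (C6) and induction on $d$, we have $ht\;\theta_{d+2}^F(p)\;h\#$ for each term $t$ over $\{\pi,\#\}$ of height at most $d$.

For $d\ge1$ there are at least $2^{2^{d-1}}$ such terms $t$. They have distinct values in the algebra of Lemma 6.4, so they are pairwise incongruent modulo $\equiv_F$. Let $i=\mathrm{sep}_F(p,q)$. By (V2), the GTES $P_i$ has at least $2^{2^{i-3}}-N\ge2^{N^\varepsilon/8}-N$ distinct subterms. □

## 7 Comparison with earlier work on saturation

Vágvölgyi [11] bounds the number of steps of *PRO3* by the length of a conversion from $p$ to $q$. He compares the procedure with breadth-first search and Knuth–Bendix completion on examples, and leaves open when it is efficient. He does not consider the joint variant.

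Equality saturation was introduced by Tate et al. [10] and developed further by Willsey et al. [12]. Suciu, Wang, and Zhang [9] give it a fixpoint semantics and study its termination problems. Their iteration for the rules $E\cup E^{-1}$ corresponds to our sequence $\theta_i(S)$. Other quantitative work concerns the size of saturated e-graphs for associativity and commutativity [7], and the size of proofs extracted from a congruence closure [5]. For groups, Birget [3] relates a comparable one-sided process, Todd–Coxeter enumeration, to isodiametric functions. We know of no earlier bound on the gap between separate and joint saturation.

Three ingredients of our proofs come from elsewhere. Specifying an algebra with the help of hidden function symbols is classical, see Bergstra and Tucker [2]. Lemma 5.2 is Brent's balancing [4]. The idea behind Lemma 6.1, that two sets of ground equations cooperate only through terms which both can build, comes from ground interpolation [6, 13]. There, the shared terms are determined by a shared signature. Here both sides use the same signature, and we restrict what they can share by the counting argument of Lemma 6.2.

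## 8 Conclusion

We compared *PRO3* with one-sided and joint saturation for variable preserving TESs. With fixed equations, *PRO3* can need doubly exponentially fewer steps than the first and doubly exponentially more than the second, and neither gap can be larger than doubly exponential. When the presentation may be chosen freely, the worst-case loss against joint saturation with the original equations is an additive $\Theta(\log n)$ steps.

The systems in our lower bounds were constructed for the purpose. They use nonlinear equations and symbols of rank at least two. Moreover, the time bound of Corollary 6.7 requires the presentation to contain $E_2$, whereas the bound on steps does not. This leaves two questions.

**Open Question 8.1.** Is there a TES for which *PRO3* needs superpolynomial time in every presentation, on pairs that joint saturation with the original equations proves in a bounded number of steps?

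**Open Question 8.2.** How large is the unavoidable loss if all symbols, including the auxiliary ones, have rank at most one?
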